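# Non-Pathological Projections Do Not Suffice for Differentially Private Multivariate Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aliakbarpour, Silver, Steinke, and Ullman (ITCS 2024) showed that a median on the real line can be approximated privately under bounded normalized variance around the median. We show that this fails in the plane, and we determine by how much. Consider continuous distributions on $\mathbb R^d$ for which one point is a median of every projection, and every projection has normalized variance at most $10$ on each central slice of mass at most $2a$. If $d\ge5$, or if $d\ge2$ and $a\ge1/6$, then the infimum of the quantile errors that an $(\varepsilon,\delta)$-differentially private estimator can guarantee in all directions at once, from any finite number $n$ of samples with $\delta\ll1/n$, is exactly $(1-2a)/4$.

## 1 Introduction

No differentially private (DP) algorithm [DMNS06] can approximate the median of an arbitrary distribution on $\mathbb R$ from finitely many samples [BNSV15]. Aliakbarpour, Silver, Steinke, and Ullman [ASSU24] found a weak, scale-free condition that removes this obstacle. A real random variable $Y$ with finite variance is *$C$-bounded* if its *normalized variance* satisfies
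$$\frac{\operatorname{Var}(Y)}{(\mathbb E|Y-\mathbb EY|)^2}\le C.$$
They proved that if the middle $2\alpha$ of a distribution is $C$-bounded, then an $\alpha$-approximate median can be found privately from a number of samples depending only on $C,\alpha,\varepsilon,\delta$. They then proposed looking for similarly mild assumptions for problems in $\mathbb R^d$.

We ask how far their median theorem extends in that direction. A point $y\in\mathbb R^d$ is an *$\alpha$-approximate median* of $P$ if
$$\tfrac12-\alpha\le \Pr_{X\leftarrow P}[u\cdot X\le u\cdot y]\le\tfrac12+\alpha\qquad\text{for all }u\ne0,$$
or equivalently, for continuous $P$, if its Tukey depth is at least $\frac12-\alpha$. To ensure that such points exist, we assume that $P$ has a *center*, a point that satisfies this condition with $\alpha=0$. This property is known as halfspace symmetry [ZS00]. Without privacy, $O(d/\alpha^2)$ samples then suffice.

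Earlier work on private deep points takes one of two routes. The first confines the data to a finite grid and pays for the size of the grid [BMNS19, KSS20, AAS26]. The second makes a distributional assumption. Examples are Gaussian or hypercontractive data [BGSUZ21, LKO22], a Lipschitz depth function [RJC22], or a depth region containing a ball of known radius, together with density and range bounds [BMZ22].

The natural assumption in the spirit of [ASSU24] is that their condition holds for every projection. Call a continuous distribution with a center *$(a,C)$-regular* if, in every direction and for every $\alpha\le a$, the middle $2\alpha$ of the projection is $C$-bounded. In each single direction, the median of such a distribution can be found privately to any accuracy, and all of these problems have a common solution. We show that a private algorithm nevertheless cannot come close to solving them together.

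**Theorem 1.1 (Informal).** *Let $a<1/2$, and let $d\ge5$, or $d\ge2$ and $a\ge1/6$. Let $\alpha<(1-2a)/4$. For every $n$ and $\varepsilon$, every $(\varepsilon,\delta)$-DP algorithm using $n$ samples has worst-case probability at most $n\delta$ of finding an $\alpha$-approximate median of an $(a,10)$-regular distribution on $\mathbb R^d$.*

Taking $a=1/6$ shows that the direct analogue of the median theorem of [ASSU24] is false for every $d\ge2$ and every $\alpha<1/6$. The bound $n\delta$ is vacuous only when $\delta\ge1/n$, in which case the definition of privacy allows publishing a random record.

The constant in Theorem 1.1 is the best possible.

**Theorem 1.2 (Informal).** *For all $d$, $C$, and $0<\eta\le a\le1/2$, there is an $(\varepsilon,\delta)$-DP algorithm that finds a $\big(\frac{1-2a}{4}+\eta\big)$-approximate median of any $(a,C)$-regular distribution on $\mathbb R^d$, with high probability, from $\tilde O\big(\frac d{\eta^2}+\frac{dC+\log(1/\delta)}{\eta\varepsilon}\big)$ samples.*

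Thus, in the cases covered by Theorem 1.1 and for $C\ge10$, the unavoidable error is one quarter of the mass that the assumption leaves unconstrained. If the assumption covers the interquartile range, the threshold is $1/8$ in every dimension $d\ge2$, whereas it is $0$ on the line. If it covers the middle 98% of every projection, the threshold is still $1/200$.

The proof also identifies an assumption that does work. If the left and right halves of each central slice are *separately* $C$-bounded, then every positive accuracy is attainable in every dimension, however small $a$ is (Theorem 4.2).

We leave one range open. For $d\in\{2,3,4\}$ and $a<1/6$, our results only place the threshold between $1/6$ and $(1-2a)/4$. We make no claims about running time.

### 1.1 Technical Overview

One cannot prove Theorem 1.1 by placing a hard one-dimensional instance around the median of some projection, because the assumption forbids exactly that. We instead split the instance between two directions, each of which sees only one side of it.

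In the plane, our distribution has three parts. The first is a thin vertical Gaussian *needle* through the center $m$. The second is a horizontal *sheet* passing a distance $s$ above $m$, and the third is a diagonal sheet passing a distance $s$ below $m$. Each sheet has a distant counterweight, so that $m$ is an exact center. An approximate median must lie near the needle, below the first sheet, and above the second. It is therefore within $O(s)$ of $m$. We let each record carry its own offset $s\approx\lambda^\ell$, for an integer $\ell$. The distance from the output to $m$ then reveals an interior point of the distribution of $\ell$, which no private algorithm can produce.

This distribution is regular because no direction is nearly perpendicular to both sheets. In every projection, the sheets pile up on at most one side of the median. The other side looks Gaussian, and one Gaussian side is enough to bound the normalized variance. The delicate directions are those in which a pile is starting to disperse. We handle them by spreading each sheet over so many length scales that only a negligible part of it is ever just across the median.

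The upper bound rests on a geometric fact. If $m+y$ is close to $m$, in a norm defined by the quantiles of $P$, then at least one of $m+y$ and $m-y$ has error at most about $(1-2a)/4$. Half of a small ball therefore consists of good outputs, and a standard volume-based private algorithm finds one.

## 2 Preliminaries

We write $\mathbf x\leftarrow P^n$ for a dataset of $n$ independent draws from $P$, and $[N]=\{1,\dots,N\}$. The standard normal density and CDF are $\varphi$ and $\Phi$. We identify a vector $u$ with the linear functional $z\mapsto u\cdot z$.

### 2.1 Background

Two datasets are *neighbors* if they differ in at most one record.

**Definition 2.1.** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(\mathbf x)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathbf x')\in E]+\delta$ for all neighbors $\mathbf x,\mathbf x'$ and all events $E$.

Algorithms may output $\bot$, which counts as a failure. We use basic composition and two other standard facts.

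**Lemma 2.2** (Truncated Laplace noise; see [ASSU24, Lemma 2.3]). *Let $\varepsilon,\delta\in(0,1)$, and let $g$ be a real function that changes by at most $1$ between neighbors. Let $Z$ have density proportional to $e^{-\varepsilon|z|}$ on $|z|\le\ln(4/\delta)/\varepsilon$. Then $g(\mathbf x)+Z$ is $(\varepsilon,\delta)$-DP.*

**Lemma 2.3** (Uniform convergence; see [LLS01]). *There is a constant $c_0$ such that if $n\ge c_0(d+\ln(1/\beta))/\gamma^2$, then with probability at least $1-\beta$ over $\mathbf x\leftarrow P^n$, every open or closed halfspace of $\mathbb R^d$ has empirical mass within $\gamma$ of its mass under $P$.*

### 2.2 Problem Definitions

**Approximate medians.** A distribution $P$ on $\mathbb R^d$ is *continuous* if every hyperplane has mass zero. The *error* of a point $y$ is
$$\operatorname{err}_P(y)=\tfrac12-\inf_{u\neq0}\Pr[u\cdot X\ge u\cdot y].$$
For continuous $P$, the $\alpha$-approximate medians are the points of error at most $\alpha$. If $P$ also has a center $m$, then
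$$\operatorname{err}_P(y)=\sup_{u\ne0}\ \Pr\big[0<u\cdot(X-m)<u\cdot(y-m)\big].\tag{1}$$

**Slices.** Let $Y$ have a continuous CDF $F$. Its *middle $2\alpha$-slice* is its law conditioned on $|F(Y)-\frac12|<\alpha$. Its *upper $\alpha$-slice* is its law conditioned on $0<F(Y)-\frac12<\alpha$.

**Definition 2.4.** Let $a\in(0,\frac12]$ and $C\ge1$. A distribution on $\mathbb R^d$ is *$(a,C)$-regular* if it is continuous, has a center, and the middle $2\alpha$-slice of $u\cdot X$ is $C$-bounded for all $u\neq0$ and all $\alpha\in(0,a]$.

## 3 Lower Bound

In this section we construct the hard distributions and prove the formal version of Theorem 1.1.

**Theorem 3.1.** *Let $a\in(0,\frac12)$ and $0<\alpha<(1-2a)/4$. Suppose that $d\ge5$, or that $d\ge2$ and $a\ge\frac16$. Let $n\ge1$, $\varepsilon>0$, $\delta\ge0$, and $\eta\in(0,1)$. For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ on $(\mathbb R^d)^n$, there is an $(a,10)$-regular distribution $P$ with a density such that*
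$$\Pr_{\mathbf x\leftarrow P^n}\big[\operatorname{err}_P(\mathcal A(\mathbf x))\le\alpha\big]\le n\delta+\eta .$$

**The construction.** Fix $b\in(a,\frac12)$ with $(1-2b)/4>\alpha$. Let $k=2$ if $d\ge5$, and $k=1$ otherwise. Since $d\ge k^2+1$, we can name distinct standard basis vectors $e_0$ and $e_{ij}$ for $i,j\in[k]$. We write $z_0$ and $z_{ij}$ for the corresponding coordinates of a vector $z$.

The parameters are $\lambda\in(0,1)$, an integer $N\ge1$, and reals $M\ge1$ and $\Lambda,\tau>0$. Put $s_0=\lambda^N$. Let $Z_0,Z_{ij}\sim\mathcal N(0,1)$ and $Z'\sim\mathcal N(0,I_d)$ be independent, and define
$$G_0=Z_0e_0+\tau Z',\qquad G_i^+=\sum_{j}Z_{ij}e_{ij}+\tau Z',\qquad G_j^-=\sum_iZ_{ij}(e_{ij}+e_0)+\tau Z'.$$
We call $G_0$ the *needle*, the $G_i^+$ the *upper sheets*, and the $G_j^-$ the *lower sheets*. Independently of these and of each other, let $U$ be uniform on $[1,2]$, let $\ln R$ be uniform on $[0,\Lambda]$, and let $\xi$ be uniform on $\{1,-M\}$.

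For $\theta\in\mathbb R$ and $\ell\in[N]$, put $m=\theta e_0$ and $s=\lambda^\ell U$. A draw from $P_{\theta,\ell}$ is generated as follows.

- With probability $2b$, return $m+G_0$.
- Otherwise choose one of the $2k$ sheets $G$ uniformly and return $m+\xi(\pm s\,e_0+RG)$. The sign is $+$ for an upper sheet and $-$ for a lower sheet.

For nonempty $W\subseteq[N]$, let $P_{\theta,W}$ be the uniform mixture of $P_{\theta,\ell}$ over $\ell\in W$.

The next two propositions, proved in Sections 3.1 and 3.2, say that these distributions are regular and that their approximate medians locate $\theta$.

**Proposition 3.2.** *Given $\lambda$ and $N$, there are $M$ and $\Lambda$ such that for all $\tau,\theta,W$, the distribution $P_{\theta,W}$ has a density and is $(a,10)$-regular with center $m$.*

**Proposition 3.3.** *Given $\lambda,N,M,\Lambda$, there is $\tau>0$ such that for all $\theta,W$, every $\alpha$-approximate median $y$ of $P_{\theta,W}$ satisfies $|y_0-\theta|<7\lambda^{\min W}$.*

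We also need two lemmas, which are proved in Appendix A.1. The first says that even a non-private algorithm cannot locate $\theta$ far below the finest scale in $W$.

**Lemma 3.4.** *Fix $W$. Let $\theta$ be uniform on $[0,1]$, and let $y$ be the output of any algorithm on $\mathbf x\leftarrow P_{\theta,W}^n$. For every integer $J\ge1$,*
$$\Pr\big[|y_0-\theta|<7\lambda^{\max W+1}\big]\le 1/J+28nJ\lambda.$$

The second is a form of the known impossibility of privately finding an interior point [BNSV15, ALMM19].

**Lemma 3.5.** *For all $n$, $\varepsilon$, and $\eta>0$ there is an $N$ with the following property. For every $(\varepsilon,\delta)$-DP algorithm $\mathcal I:[N]^n\to\mathbb Z\cup\{\pm\infty\}$ there is a nonempty $W\subseteq[N]$ such that, for $\boldsymbol\ell$ uniform on $W^n$,*
$$\Pr[\min W\le\mathcal I(\boldsymbol\ell)\le\max W]\le n\delta+\eta/2.$$

The reduction below turns the precision of an estimate into an interior point of a set of scales. This idea comes from the inductive step in [BNSV15].

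*Proof (Theorem 3.1).* Set $J=\lceil4/\eta\rceil$ and $\lambda=\eta/(112nJ)$, so that the bound in Lemma 3.4 is at most $\eta/2$. Take $N$ from Lemma 3.5, then $M,\Lambda$ from Proposition 3.2, and then $\tau$ from Proposition 3.3.

Define $\mathcal I(\ell_1,\dots,\ell_n)$ as follows. Draw $\theta$ uniformly from $[0,1]$, draw $x_i\leftarrow P_{\theta,\ell_i}$ independently, and compute $y=\mathcal A(\mathbf x)$. Return the integer $j$ with
$$7\lambda^{j+1}\le|y_0-\theta|<7\lambda^j,$$
or $+\infty$ if $y_0=\theta$, or $-\infty$ if $y=\bot$. Once $\theta$ and the sampling randomness are fixed, $x_i$ depends only on $\ell_i$. Hence $\mathcal I$ is $(\varepsilon,\delta)$-DP.

Let $W$ be given by Lemma 3.5, and let $\boldsymbol\ell$ be uniform on $W^n$. Given $\theta$, the dataset $\mathbf x$ has law $P_{\theta,W}^n$. If $\mathcal A$ succeeds, then $\mathcal I(\boldsymbol\ell)\ge\min W$ by Proposition 3.3. By Lemma 3.4, $\mathcal I(\boldsymbol\ell)>\max W$ with probability at most $\eta/2$. The success probability of $\mathcal A$, averaged over $\theta$, is therefore at most $n\delta+\eta$. Choose $\theta$ for which it is at most this average, and take $P=P_{\theta,W}$. ∎

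### 3.1 Every Projection Has Bounded Normalized Variance

We first show that, on one side of the median of each projection, the needle supplies almost all of the density.

**Lemma 3.6.** *Let $t_0>0$ and $M\ge\max\{1,4t_0/s_0\}$. Scale $u\ne0$ so that $u\cdot G_0$ has variance $1$. After possibly replacing $u$ by $-u$, the density of $u\cdot(X-m)$ under $P_{\theta,W}$ has the form $2b\varphi+g$, where $g\ge0$ everywhere and $g\le4/(\Lambda s_0)$ on $[-t_0,0]$.*

*Proof.* The needle contributes $2b\varphi$, so we must bound the contribution of the sheets. The scaling says that $u_0^2+\tau^2\|u\|^2=1$. Let $\sigma_i^+$ and $\sigma_j^-$ be the standard deviations of $u\cdot G_i^+$ and $u\cdot G_j^-$. For all $i,j$, the triangle inequality in $\mathbb R^2$ gives
$$\sigma_i^++\sigma_j^-\ge\sqrt{u_{ij}^2+\tau^2\|u\|^2}+\sqrt{(u_{ij}+u_0)^2+\tau^2\|u\|^2}\ge\sqrt{u_0^2+4\tau^2\|u\|^2}\ge1.$$

Call a sheet *narrow* if its standard deviation is below $\frac12$. By the last display, the narrow sheets are either all upper or all lower. If there is a narrow sheet, then $\tau\|u\|<\frac12$, and so $|u_0|>\frac12$. We can therefore choose the sign of $u$ so that, on every narrow sheet, the projected offset $c=\pm su_0$ is at least $s_0/2$.

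For a sheet $G$ with standard deviation $\sigma$, the variable $R\,(u\cdot G)$ has density
$$f_\sigma(t)=\frac1\Lambda\int_1^{e^\Lambda}\varphi\Big(\frac t{\sigma r}\Big)\frac{dr}{\sigma r^2}\le\min\Big\{\frac1{\Lambda\sigma},\frac1{\Lambda|t|}\Big\}.\tag{2}$$
The first bound uses $\varphi\le1$. The second follows from the substitution $v=|t|/(\sigma r)$.

Conditioned on the sheet, on $s$, and on $\xi$, the density of $u\cdot(X-m)$ at $t$ is $f_\sigma(t/\xi-c)/|\xi|$. If the sheet is not narrow, this is at most $2/\Lambda$. If it is narrow and $t\in[-t_0,0]$, then $t/\xi\le t_0/M\le s_0/4$. Hence $t/\xi-c\le-s_0/4$, and the density is at most $4/(\Lambda s_0)$ by (2). Averaging proves the lemma. ∎

*Proof (Proposition 3.2).* The distribution has a density because $\tau>0$. For $u\ne0$, the sign of $u\cdot(X-m)$ is uniform on the needle by symmetry. It is uniform on each sheet because $\xi$ has an independent uniform sign. Thus $m$ is a center of every component, and hence of the mixture, for all values of the parameters.

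For $t\in[0,a]$, let $\psi(t)=\Phi^{-1}(\frac12+\frac t{2b})$, which is finite because $a<b$. Put $t_0=\psi(a)$. Choose $M$ as in Lemma 3.6, and choose $\Lambda$ so large that $4/(\Lambda s_0)\le0.2\,b\,\varphi(1.1t_0)$.

Scaling and reflection do not change the normalized variance of a middle slice, so we may take $u$ as in Lemma 3.6. Let $Y=u\cdot(X-m)$ have quantile function $Q$. For $x\in[0,t_0]$,
$$\Pr[-x\le Y\le0]\le2b\big(\Phi(x)-\tfrac12\big)+0.2\,b\,x\,\varphi(1.1t_0)\le2b\big(\Phi(1.1x)-\tfrac12\big).$$
The density of $Y$ is also at least $2b\varphi$ everywhere. Consequently, for $t\in[0,a]$,
$$|Q(\tfrac12\pm t)|\le\psi(t)\qquad\text{and}\qquad|Q(\tfrac12-t)|\ge\psi(t)/1.1.\tag{3}$$

Fix $\alpha'\in(0,a]$ and let $T$ be uniform on $[-\alpha',\alpha']$. The middle $2\alpha'$-slice is the law of $Y'=Q(\frac12+T)$. Let $D=\psi(|T|)$, which is a half-normal variable truncated from above. Its density is log-concave, so $\mathbb E[D-t\mid D>t]\le\mathbb ED$ whenever $t\ge0$ and the event has positive probability. Therefore
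$$\mathbb ED^2=2\int_0^\infty\mathbb E(D-t)_+\,dt\le2\,\mathbb ED\int_0^\infty\Pr[D>t]\,dt=2(\mathbb ED)^2.$$

By (3), $\operatorname{Var}(Y')\le\mathbb ED^2$. Since $0$ is a median of $Y'$, (3) also gives $\mathbb E|Y'-\mathbb EY'|\ge\mathbb E|Y'|\ge\mathbb ED/2.2$. The normalized variance of $Y'$ is thus at most $2\cdot2.2^2<10$. ∎

### 3.2 Approximate Medians Locate the Center

*Proof (Proposition 3.3).* Let $w=(1-2b)/4>\alpha$. Call a draw *quiet* if $Me^\Lambda\tau\|Z'\|_1<s_0$. Choose $\tau$ so small that a draw fails to be quiet with probability less than $w-\alpha$. On a quiet draw, the term involving $Z'$ contributes less than $s_0$ in absolute value to any linear functional of $X-m$ with coefficients in $[-1,1]$.

Put $\rho=\lambda^{\min W}$, so that $s_0\le s\le2\rho$ and $s_0\le\rho$. Write $V=X-m$ and $z=y-m$. We apply (1) to three kinds of events.

1. With probability $w$, the draw comes from an upper sheet and $\xi=1$. If it is quiet, then $0<V_0<3\rho$. This event therefore has probability more than $\alpha$, and so $z_0<3\rho$.

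2. With probability $w$, the draw comes from a lower sheet and $\xi=1$. If it is quiet, then $-3\rho<V_0-\sum_{i,j}V_{ij}<0$. Hence $z_0-\sum_{i,j}z_{ij}>-3\rho$.

3. Fix $i,j$. On the needle, and on every sheet other than $G_i^+$ and $G_j^-$, the coordinate $V_{ij}$ comes only from $Z'$. The probability of drawing from these components with a prescribed sign of $V_{ij}$ is
$$b+\tfrac12(1-2b)(1-1/k).$$
For $k=2$ this equals $b+w$. For $k=1$ it equals $b$, which exceeds $w$ because $b>\frac16$. So both $0<V_{ij}<\rho$ and $-\rho<V_{ij}<0$ have probability more than $\alpha$, and $|z_{ij}|<\rho$.

Since $k^2\le4$, these inequalities give $-7\rho<z_0<3\rho$. ∎

## 4 Matching Algorithm

We now show that the error $(1-2a)/4$ can be approached in every dimension.

**Theorem 4.1.** *There is a constant $k_0$ such that the following holds. Let $d\ge1$, $C\ge1$, $0<\eta\le a\le\frac12$, and $\varepsilon,\delta,\beta\in(0,1)$. Suppose that*
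$$n\ge k_0\left(\frac{d+\ln(1/\beta)}{\eta^2}+\frac{dC\ln(2C)\ln(1/\eta)+\ln(1/\delta)}{\eta\varepsilon}\right).\tag{4}$$
*Then there is an $(\varepsilon,\delta)$-DP algorithm that, given $n$ samples from any $(a,C)$-regular distribution on $\mathbb R^d$, returns a point of error at most $\frac{1-2a}4+\eta$ with probability at least $1-\beta$.*

**Theorem 4.2.** *With the same parameters and under (4), there is an $(\varepsilon,\delta)$-DP algorithm with the following guarantee. Suppose that $P$ is continuous and has a center, and that the upper $\alpha$-slice of $u\cdot X$ is $C$-bounded for all $u\neq0$ and $\alpha\in(0,a]$. Then the algorithm returns a point of error at most $\eta$ with probability at least $1-\beta$.*

**Notation.** Put
$$\gamma=\frac\eta{15},\qquad K=9\sqrt{C/\gamma}\,(51C)^{\lceil32C\ln(1/\gamma)\rceil},\qquad V=2(24K^2)^d,\qquad h=\Big\lceil\frac8\varepsilon\ln\frac{8V}\delta\Big\rceil.$$
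For large enough $k_0$, condition (4) implies that $4h+1\le\gamma n$ and that Lemma 2.3 applies.

Our algorithms commute with translations, so in the analysis we take the center to be $0$. For $t\in(0,\frac12)$, let $r_u^+(t)$ be the least $r$ with $\Pr[0<u\cdot X\le r]\ge t$. Let $r_u(t)=\max\{r_u^+(t),r_{-u}^+(t)\}$, and define
$$B=\{z:\ |u\cdot z|\le r_u(\gamma)\text{ for all }u\neq0\}.$$
This set is compact, convex, and symmetric. Moreover, $r_u^+(\gamma)$ is bounded away from zero over unit vectors $u$, since otherwise a convergent sequence of directions would give a hyperplane of mass at least $\gamma$. Hence $B$ has positive volume.

The proof has three ingredients. The first turns bounded normalized variance into a comparison of quantiles. It is proved in Appendix A.2.

**Lemma 4.3.** *If $P$ is $(a,C)$-regular, then $r_u(a-\gamma)\le Kr_u(\gamma)$ for all $u\ne0$. Under the hypothesis of Theorem 4.2, the same holds with $r_u^+$ in place of $r_u$.*

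The second is the main geometric step, proved in Section 4.1.

**Proposition 4.4.** *If $P$ is $(a,C)$-regular and $y\in\frac1{8K}B$, then*
$$\min\{\operatorname{err}_P(y),\operatorname{err}_P(-y)\}\le\frac{1-2a}4+10\gamma.$$

The third is a version of the restricted exponential mechanism of Brown et al. [BGSUZ21], which uses propose-test-release [DL09]; see also [LKO22]. We include a proof in Appendix A.3.

**Lemma 4.5.** *Suppose that each dataset $\mathbf x$ is assigned Borel sets $L_0(\mathbf x)\supseteq\dots\supseteq L_{4h}(\mathbf x)$ in $\mathbb R^d$, with $L_{j+1}(\mathbf x')\subseteq L_j(\mathbf x)$ for all neighbors $\mathbf x,\mathbf x'$. There is an $(\varepsilon,\delta)$-DP algorithm that returns a point of $L_0(\mathbf x)$ whenever $0<\operatorname{vol}L_0(\mathbf x)\le V\operatorname{vol}L_{4h}(\mathbf x)<\infty$.*

*Proof (Theorem 4.1).* Let $w=(1-2a)/4$, and define the empirical error
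$$\operatorname{err}_{\mathbf x}(y)=\tfrac12-\tfrac1n\min_{u\neq0}\#\{i:u\cdot x_i\ge u\cdot y\}.$$
For $0\le j\le4h$, let $Q_j(u)$ be the $n_j$-th smallest of the numbers $u\cdot x_i$, where $n_j=\lceil(\frac12+3\gamma)n\rceil+4h-j$. Let $L_j(\mathbf x)$ be the set of points $y$ that satisfy both
$$\operatorname{err}_{\mathbf x}(y)\le w+11\gamma+\frac{4h-j}n\tag{5}$$
and
$$u\cdot y\le2Q_j(u)+Q_j(-u)\quad\text{for all }u\neq0.\tag{6}$$
These sets are closed and nested. Changing one record changes $\operatorname{err}_{\mathbf x}$ by at most $1/n$ and moves each order statistic by at most one rank. Hence $L_{j+1}(\mathbf x')\subseteq L_j(\mathbf x)$. We run the algorithm of Lemma 4.5, which is private.

For accuracy, assume the event in Lemma 2.3. Since $n_j/n\in[\frac12+3\gamma,\frac12+4\gamma]$, we have
$$\tfrac12+2\gamma\le\Pr[u\cdot X\le Q_j(u)]\le\tfrac12+5\gamma.$$
As $5\gamma<a-\gamma$, Lemma 4.3 gives $r_u^+(\gamma)\le Q_j(u)\le r_u(a-\gamma)\le Kr_u(\gamma)$. The set defined by (6) therefore contains $B$ and is contained in $3K\cdot B$.

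By Proposition 4.4, at least half of the volume of $\frac1{8K}B$ consists of points with error at most $w+10\gamma$. All of these points lie in $L_{4h}(\mathbf x)$. Thus
$$\operatorname{vol}L_{4h}(\mathbf x)\ge\tfrac12(8K)^{-d}\operatorname{vol}B\qquad\text{and}\qquad\operatorname{vol}L_0(\mathbf x)\le(3K)^d\operatorname{vol}B.$$
So the algorithm returns a point of $L_0(\mathbf x)$. By (5), its error is at most $w+13\gamma\le w+\eta$. ∎

*Proof (Theorem 4.2).* Define $L_j(\mathbf x)$ by (5) alone, with $w=0$. Let $D_t=\{z:\operatorname{err}_P(z)\le t\}$. On the event in Lemma 2.3, we have $D_\gamma\subseteq L_{4h}(\mathbf x)$ and $L_0(\mathbf x)\subseteq D_{13\gamma}$. The set $D_\gamma$ is bounded. It contains a ball, because $r_u^+(\gamma)$ is bounded away from zero over unit vectors.

Let $z\in D_{13\gamma}$. Since $13\gamma<a-\gamma$, equation (1) and Lemma 4.3 give $u\cdot z<r_u^+(a-\gamma)\le Kr_u^+(\gamma)$ for every $u\neq0$. Hence $z/K\in D_\gamma$. The volume ratio is at most $K^d\le V$, so Lemma 4.5 returns a point of error at most $13\gamma\le\eta$. ∎

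### 4.1 A Point or Its Reflection Is Deep

**Overview of the proof.** Suppose that $y$ and $-y$ both have error more than $w$. Each is then cut off from the center by a thin slab of mass more than $w$. We show that the two slabs lie mostly in disjoint double cones. Because $0$ is a center, each double cone has mass at least about $2w$. Regularity then yields a further mass of about $2a$ outside both cones. This forces $4w+2a\le1+O(\gamma)$.

*Proof (Proposition 4.4).* Let $H=8K$ and $w=(1-2a)/4+10\gamma$. Suppose that both errors exceed $w$. By (1), there are linear functionals $p,q$ with $p(y)=q(y)=1$ such that the slabs
$$S=\{0<p<1\}\qquad\text{and}\qquad S'=\{-1<q<0\}$$
each have mass more than $w$. This setup is unchanged if we replace $X$ by $-X$ and exchange $p$ with $q$. We refer to this as *symmetry*.

Say that a functional $v\ne0$ *bisects* a set $E$ if it is positive on exactly half of the mass of $E$. Since $Hy\in B$, we have the following implication:
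$$P(E)\ge2\gamma,\ \ v\text{ bisects }E,\ \ |v|\le r\text{ on }E\quad\Longrightarrow\quad H|v(y)|\le r_v(\gamma)\le r.\tag{7}$$
Because $P$ is continuous, $P(E\cap\{v>0\})$ is continuous in $v\ne0$. Hence any path of nonzero functionals that starts positive on $E$ and ends negative on $E$ contains a bisector.

If $p=q$, then $H\le r_p(\gamma)\le1$, which is false. Since $p(y)=q(y)=1$, it follows that $p$ and $q$ are linearly independent.

**Step 1: $P(S\cap\{|q|\le4\})\le3\gamma$.** If $\{0<q\le4\}$ had mass at least $\gamma$, then together with $S'$ it would give $H\le r_q(\gamma)\le4$, which is false. Next, let $E=S\cap\{-4\le q<0\}$. Some $v=(1-t)p+tq$ with $t\in[0,1]$ bisects $E$. This functional has $v(y)=1$ and $|v|\le4$ on $E$, so $P(E)<2\gamma$ by (7). This proves the claim. By symmetry, $P(S'\cap\{|p|\le4\})\le3\gamma$ as well.

**Step 2: Two heavy cones.** By continuity, we can choose $T,T'>4$ with
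$$P(S\cap\{|q|\le T\})=P(S'\cap\{|p|\le T'\})=7\gamma.$$
By symmetry, assume that $T\le T'$. Define the disjoint double cones
$$\Gamma=\{|q|>T|p|\}\qquad\text{and}\qquad\Gamma'=\{|p|>T'|q|\}.$$
Opposite sectors have equal mass. Indeed, for linearly independent functionals $f,g$,
$$P(f>0,\,g>0)=\tfrac12-P(f>0,\,g<0)=P(f<0,\,g<0).$$
The set $\Gamma\cap\{p>0\}$ consists of two sectors, and their opposites form $\Gamma\cap\{p<0\}$. It contains $S\cap\{|q|>T\}$. The same argument applies to $\Gamma'$, so
$$P(\Gamma)>2(w-7\gamma)\qquad\text{and}\qquad P(\Gamma')>2(w-7\gamma).\tag{8}$$

**Step 3: The tips of the cones are light.** Let $E=\Gamma\cap\{0<q\le2KT\}$. The functional $v=p-tq/T$ is positive on $E$ for $t=-1$ and negative on $E$ for $t=1$, so it bisects $E$ for some $t\in[-1,1]$. We have $|v|\le4K=H/2$ on $E$, while $v(y)\ge3/4$. By (7), $P(E)<2\gamma$. The part of $\Gamma$ where $q<0$ is handled in the same way, and so is $\Gamma'$. Hence
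$$P(\Gamma\cap\{|q|\le2KT\})\le4\gamma\qquad\text{and}\qquad P(\Gamma'\cap\{|p|\le2KT'\})\le4\gamma.\tag{9}$$

**Step 4: A heavy slab that meets the cones only in their tips.** By Steps 1 and 2, the set $S\cap\{4<|q|\le T\}$ has mass at least $4\gamma$. It therefore has a subset $E$ of mass at least $2\gamma$ on which $q$ has constant sign. Let $t$ be a median of $q/p$ on $E$. Then $|t|\ge4$, the sign of $t$ is that of $q$ on $E$, and $v=q-tp$ bisects $E$.

On $E$ we have $|v|\le\max\{T,|t|\}$. Also $|v(y)|=|1-t|\ge\frac34|t|$. By (7),
$$\tfrac34H|t|\le r_v(\gamma)\le\max\{T,|t|\}.$$
This forces $|t|\le T/2$ and $r_v(\gamma)\le T$. By Lemma 4.3, the slab $\Sigma=\{|v|\le KT\}$ has mass at least $2(a-\gamma)$.

On $\Gamma$ we have $|v|\ge|q|-\frac T2|p|\ge|q|/2$, so $|q|\le2KT$ on $\Sigma\cap\Gamma$. On $\Gamma'$ we have $|v|\ge4|p|-|q|\ge|p|$, so $|p|\le KT\le KT'$ on $\Sigma\cap\Gamma'$. By (9), the set $\Sigma\setminus(\Gamma\cup\Gamma')$ has mass at least $2a-10\gamma$. Adding this to (8) gives
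$$1>4(w-7\gamma)+2a-10\gamma=1+2\gamma,$$
a contradiction. ∎

## References

[AAS26] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[ALMM19] N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.

[ASSU24] M. Aliakbarpour, R. Silver, T. Steinke, J. Ullman. Differentially private medians and interior points for non-pathological data. ITCS 2024. Numbering follows arXiv:2305.13440.

[BGSUZ21] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.

[BMNS19] A. Beimel, S. Moran, K. Nissim, U. Stemmer. Private center points and learning of halfspaces. COLT 2019.

[BMZ22] O. Ben-Eliezer, D. Mikulincer, I. Zadik. Archimedes meets privacy: On privately estimating quantiles in high dimensions under minimal assumptions. NeurIPS 2022.

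[BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[KSS20] H. Kaplan, M. Sharir, U. Stemmer. How to find a point in the convex hull privately. SoCG 2020.

[LKO22] X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT 2022.

[LLS01] Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. J. Comput. Syst. Sci., 2001.

[RJC22] K. Ramsay, A. Jagannath, S. Chenouri. Differentially private multivariate medians. arXiv:2210.06459, 2022.

[ZS00] Y. Zuo, R. Serfling. General notions of statistical depth function. Ann. Statist., 2000.

## A Appendix

### A.1 Technical proofs for the lower bound

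*Proof (Lemma 3.4).* We first bound the effect of shifting $\theta$. For a draw from the needle, condition on everything except $Z_0$. For a draw from a sheet, condition on everything except $U$. In both cases only the $e_0$-coordinate remains random. It is either normal with variance $1$, or uniform on an interval of length at least $\lambda^{\max W}$. Hence
$$d_{\mathrm{TV}}(P_{\theta,W}^n,P_{\theta+t,W}^n)\le n|t|/\lambda^{\max W}.$$

Let $\Delta=14\lambda^{\max W+1}$, and let $f(\theta)$ be the probability under $P_{\theta,W}^n$ that $|y_0-\theta|<\Delta/2$. The events $|y_0-\theta-j\Delta|<\Delta/2$ are disjoint for $0\le j<J$. Comparing each $P^n_{\theta+j\Delta,W}$ with $P^n_{\theta,W}$ gives
$$\sum_{j=0}^{J-1}f(\theta+j\Delta)\le1+14nJ^2\lambda.$$
Integrate over $\theta\in[0,1]$. Each term integrates to at least $\int_0^1f-J\Delta$, and $\Delta\le14\lambda$. Therefore $\int_0^1f\le1/J+28nJ\lambda$. ∎

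*Proof (Lemma 3.5).* We use the Ramsey method of [ALMM19]. Choose $\nu>0$ with $(n(1+e^\varepsilon)+1)\nu\le\eta/4$, and choose $L\ge n+3$ with $n^2/(L-2)\le\eta/4$.

For an $n$-element set $S$, write $\mathcal I(S)$ for the output of $\mathcal I$ on a uniformly random ordering of $S$. The privacy inequality holds for sets that differ by replacing one element. Color each set $A=\{z_0<\dots<z_n\}\subseteq[N]$ by the $n+1$ numbers $\Pr[\mathcal I(A\setminus\{z_i\})\le z_i]$, each rounded down to a multiple of $\nu$.

The number of colors depends only on $n$ and $\nu$. By Ramsey's theorem, for $N$ large enough in terms of $n,\nu,L$, there is a set $\{h_1<\dots<h_L\}$ all of whose $(n+1)$-element subsets have the same color $(p_0,\dots,p_n)$. So, for $S$ and $t\notin S$ within this set,
$$p_i\le\Pr[\mathcal I(S)\le t]\le p_i+\nu,\qquad\text{where } i=\#\{z\in S:z<t\}.$$

Fix $i\in[n]$. Let $S=\{h_1,\dots,h_{i-1}\}\cup\{h_{i+1}\}\cup\{h_{i+4},\dots,h_{n+3}\}$, and obtain $S'$ by replacing $h_{i+1}$ with $h_{i+3}$. The output lies in $(h_i,h_{i+2}]$ with probability at least $p_i-p_{i-1}-\nu$ on $S$, and with probability at most $\nu$ on $S'$. Privacy gives
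$$p_i-p_{i-1}\le\delta+(1+e^\varepsilon)\nu.$$

Take $W=\{h_2,\dots,h_{L-1}\}$. For every $n$-element set $S\subseteq W$,
$$\Pr[h_1<\mathcal I(S)\le h_L]\le p_n-p_0+\nu\le n\delta+\eta/4.$$
A uniform element of $W^n$ has a repeated entry with probability at most $\eta/4$. Conditioned on having none, it is a uniformly random ordering of a random such set. This proves the lemma. ∎

### A.2 Comparing quantiles

*Proof (Lemma 4.3).* Fix $u\ne0$ and $\alpha\in(0,a]$. For the first statement, let $r=r_u$ and let $Y$ follow the middle $2\alpha$-slice of $u\cdot X$. For the second, let $r=r_u^+$ and let $Y$ follow the upper $\alpha$-slice. Let $\sigma^2$ be the variance of $Y$, and let $Y'$ be an independent copy.

Put $c=1/(16C)$ and $r_0=r(\alpha(1-c))$. In both cases $\Pr[|Y|>r_0]\le c$. By $C$-boundedness, Jensen's inequality, and the Cauchy–Schwarz inequality,
$$\frac\sigma{\sqrt C}\le\mathbb E|Y-Y'|\le2r_0+\sqrt{2c\cdot2\sigma^2}=2r_0+\frac\sigma{2\sqrt C}.$$
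Thus $\sigma\le4\sqrt C\,r_0$.

Now let $\kappa\in(0,1)$ and $r_1=r(\alpha(1-\kappa))$. By continuity and the minimality of $r_1$, in both cases $\Pr[|Y|>r_1]\ge\kappa/2$. If $r_1>r_0$, then
$$2\sigma^2=\mathbb E(Y-Y')^2\ge2\cdot\frac\kappa2\cdot\frac12\,(r_1-r_0)^2,$$
and so $r_1\le r_0+2\sigma/\sqrt\kappa$. Whether or not $r_1>r_0$, we obtain
$$r(\alpha(1-\kappa))\le9\sqrt{C/\kappa}\;r(\alpha(1-c)).\tag{10}$$

With $\alpha=a$ and $\kappa=\gamma$, inequality (10) gives $r(a-\gamma)\le9\sqrt{C/\gamma}\,r(a(1-c))$. With $\kappa=c/2$, and using $1-c\le(1-c/2)^2$, it gives
$$r(t)\le51C\,r\big((1-c/2)t\big)\qquad\text{for all }0<t\le a(1-c/2).$$
Starting from $t=a(1-c)$, the argument of $r$ falls below $\gamma$ after $\lceil32C\ln(1/\gamma)\rceil$ applications of this inequality. Hence $r(a-\gamma)\le Kr(\gamma)$. ∎

### A.3 Private selection from nested sets

*Proof (Lemma 4.5).* For $t\in\{0,\dots,h\}$, call $\mathbf x$ *$t$-stable* if
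$$0<\operatorname{vol}L_{h-t}(\mathbf x)\le V\operatorname{vol}L_{3h+t}(\mathbf x)<\infty.$$
By the assumed inclusions, if $\mathbf x$ is $(t+1)$-stable, then $\mathbf x$ and all its neighbors are $t$-stable. Let $g(\mathbf x)$ be the largest $t$ for which $\mathbf x$ is $t$-stable, or $-1$ if there is none. Then $g$ changes by at most $1$ between neighbors.

The algorithm adds to $g(\mathbf x)$ the noise of Lemma 2.2 with parameters $(\varepsilon/2,\delta/2)$. This noise has magnitude at most $h/4$. If the result is at most $h/2$, the algorithm returns $\bot$. Otherwise it samples $y\in L_h(\mathbf x)$ with density
$$\frac{e^{\varepsilon j_{\mathbf x}(y)/4}}{\Psi_{\mathbf x}},\qquad\text{where } j_{\mathbf x}(y)=\max\{j\le3h:y\in L_j(\mathbf x)\}$$
and $\Psi_{\mathbf x}$ is the normalizing constant. Call this distribution $\mu_{\mathbf x}$. It is well defined whenever $g(\mathbf x)\ge0$. Under the volume condition in the lemma, $g(\mathbf x)=h$, so the test passes and the output lies in $L_0(\mathbf x)$.

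For privacy, let $\mathbf x,\mathbf x'$ be neighbors. If either has $g=-1$, then both have $g\le0$ and both outputs are $\bot$. So suppose that both are $0$-stable.

On $L_h(\mathbf x)\setminus L_h(\mathbf x')$ we have $j_{\mathbf x}=h$. The $\mu_{\mathbf x}$-mass of this set is therefore at most
$$\frac{e^{\varepsilon h/4}\operatorname{vol}L_h(\mathbf x)}{e^{3\varepsilon h/4}\operatorname{vol}L_{3h}(\mathbf x)}\le Ve^{-\varepsilon h/2}\le\frac\delta4.$$
The same holds with the two datasets exchanged. On $L_h(\mathbf x)\cap L_h(\mathbf x')$ we have $|j_{\mathbf x}-j_{\mathbf x'}|\le1$. It follows that $(1-\delta/4)\Psi_{\mathbf x'}\le e^{\varepsilon/4}\Psi_{\mathbf x}$. Hence, for every event $E$,
$$\mu_{\mathbf x}(E)\le\frac\delta4+\frac{e^{\varepsilon/2}}{1-\delta/4}\,\mu_{\mathbf x'}(E).$$
Multiplying by $1-\delta/4$ and using $\mu_{\mathbf x}(E)\le1$ gives $\mu_{\mathbf x}(E)\le e^{\varepsilon/2}\mu_{\mathbf x'}(E)+\delta/2$. Composing with the test shows that the algorithm is $(\varepsilon,\delta)$-DP. ∎
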